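# Recurrence and transience of the exclusive queueing process with inhomogeneous injection

Claude

*Autonomous unpublished manuscript*

## Abstract

Arita and Schadschneider [1] showed that the length of the parallel-update exclusive queueing process (EQP) is a random walk when the hopping is deterministic, $p=1$. They also found the stationary state for general $p$ when the entry probability $\alpha_L$ depends on the length $L$. We study how much of the random walk description survives for $0<p<1$ and an arbitrary sequence $0<\alpha_L<1$.

Our main result is a lower bound on the probability that an empty queue reaches length $R$ before it is empty again. For service probabilities $\beta<1-\sqrt{1-p}$, this probability agrees with that of an explicit domain wall walk up to constants depending only on $p$ and $\beta$. This gives a necessary and sufficient condition for transience. For $\beta\ge1-\sqrt{1-p}$ the lower bound loses at most a further factor $\log R$, and the optimal constant in the upper bound is $1+\sqrt{1-p}$. The agreement does not extend to growth laws. For every $p<1$ and every $\beta$ we construct a two-valued sequence $\alpha_L$ for which the queue grows linearly and the walk at most logarithmically.

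## I. Introduction

A single-server Markovian queue with state-dependent arrivals is a birth–death chain, and an explicit series decides whether it empties infinitely often. Product-form stationary states are known for many more complicated queues [2]. The totally asymmetric simple exclusion process (TASEP) with open boundaries has an explicit stationary state as well [3]. In such irreversible systems, however, a stationary measure does not in general distinguish transience from null recurrence.

The exclusive queueing process (EQP) [4,5] is a queue whose customers advance as the particles of a TASEP. Its stationary state for parallel update was obtained in [6], and was extended to length-dependent entry probabilities in Appendix A of [1]. For $p=1$ and constant entry probability, the length obeys a closed birth–death equation [1], and the full time-dependent state is known [7]. The extension to $p<1$ was posed as a problem in [1]. It has been approached by domain wall arguments [1,8], hydrodynamic arguments and simulations [9,10]. An effective random walk for the length was used phenomenologically for a related model in [11]. To our knowledge, no transience criterion was available for stochastic hopping with inhomogeneous injection.

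Here we compare the EQP with the birth–death chain that has the same entry probabilities and the same stationary weights for the length. This chain is the analogue of the flow-equivalent server of queueing theory [12]. The comparison is uniform over all sequences $\alpha_L$, with no assumption of monotonicity or regularity. It settles the question of transience completely in the high-density regime. In the remaining regime a logarithmic gap is left between our two conditions.

In Sec. II we replace the EQP by a simpler chain with the same length process. Section III states the results. The upper bound is derived in Sec. IV and the lower bound in Sec. V. Section VI contains the example with linear growth, and Sec. VII concludes. Two auxiliary estimates and the optimality of the constant are proved in the appendices.

## II. Model

### A. Definition

Sites are labeled $1,2,\dots$ from the server, which is on the right. The length $L$ is the position of the leftmost particle, with $L=0$ for the empty state $\emptyset$. In each time step the following moves take place simultaneously and independently:

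- a particle enters at site $L+1$ with probability $\alpha_L$;
- each particle with an empty right neighbor hops to it with probability $p$;
- a particle on site 1 leaves with probability $\beta$.

We assume throughout that $0<p<1$, $0<\beta\le1$ and $0<\alpha_L<1$. The process starts from $\emptyset$ unless stated otherwise. Put $q=1-p$, $s=\sqrt q$, $\beta_c=1-s$, and

$$
\alpha_c=\begin{cases}\dfrac{\beta(p-\beta)}{p-\beta^2}&(\beta<\beta_c),\\[2mm] \dfrac{1-s}{2}&(\beta\ge\beta_c),\end{cases}
\qquad
\theta=\begin{cases}0&(\beta<\beta_c),\\ 1/2&(\beta=\beta_c),\\ 3/2&(\beta>\beta_c).\end{cases}
\tag{1}
$$

We write $z_L=\alpha_L/(1-\alpha_L)$ and $z_c=\alpha_c/(1-\alpha_c)$. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $p$ and $\beta$.

A nonempty configuration is a binary word beginning with 1. We denote the configuration $1\sigma$ by $[\sigma]$, and number the letters of $\sigma$ from the left.

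### B. Entries and sweeps

A *sweep* is one step of the backward-sequential update [13]. First, a particle on site 1 is removed with probability $\beta$. Then the bonds $(m+1,m)$ are visited in the order $m=1,2,\dots$. Each bond has an independent coin, and with probability $p$ it turns $10$ into $01$. We denote the transition kernel of a sweep by $K$.

Let $Y_t$ be the following Markov chain. From a configuration $\tau$ of length $L$, it goes to $1\tau$ with probability $\alpha_L$, and otherwise it performs a sweep.

**Lemma 1.** *The length of $Y_t$ and the length $L_t$ of the EQP have the same law as processes.*

*Proof.* We use the familiar shear between parallel and sequential updates. Number the particles of the EQP in order of entry. Let $x_n(t)$ be the position of particle $n$, set to 0 after its exit. Let $A_t$ be the number of entries up to time $t$, and put $u_t=t-A_t$.

Define $Y_t$ by placing each particle $n\le A_t$ at $x_n(u_t+n)$. At most one particle enters per step, so particle $n$ has entered by time $u_t+n$. The last particle is placed at $x_{A_t}(t)=L_t$.

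In a step with an entry, $u_t$ is unchanged. The old particles of $Y_t$ stay where they are, and a new one appears at $L_t+1$.

In a step without an entry, particle $n$ performs its original move from time $r=u_t+n$ to $r+1$. Whether this move is blocked depends on $x_{n-1}(r)$, which is the position of particle $n-1$ in $Y_{t+1}$. The coin for this move has not been used in $Y_0,\dots,Y_t$. The step is therefore a sweep with fresh coins, and the claim follows by induction. ∎

The same argument works for $p=1$, where a sweep leaves no hole. The length then steps down with probability $(1-\alpha_L)\beta$, which recovers the birth–death equation of [1].

For $p<1$ the chain $Y$ is irreducible. Indeed, every configuration can be emptied, and every configuration can be obtained by sweeps from a long block $1\cdots1$.

### C. Stationary measure

Let $S=\sum_{k\ge0}|k\rangle\langle k+1|$, and define

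$$
X_1=D=1+sS,\qquad X_0=E=q+sS^{\mathsf T},\qquad |V\rangle=\sum_{k\ge0}b^k|k\rangle,\qquad b=\frac{p-\beta}{\beta s}.
\tag{2}
$$

We have $b\ge-s$, and $b>1$ exactly when $\beta<\beta_c$. These objects satisfy

$$
DE=qD+E,\qquad \langle0|E=q\langle0|,\qquad D|V\rangle=\frac p\beta|V\rangle,
\tag{3}
$$

which is a form of the algebra for the sequential TASEP [13]. Set

$$
f(\sigma)=\langle0|X_{\sigma_1}\cdots X_{\sigma_n}|V\rangle,\qquad
Z_L=\langle0|(D+E)^{L-1}|V\rangle,\qquad
\delta_L=\frac{pZ_{L-1}}{Z_L},
\tag{4}
$$

for $L\ge1$, with $Z_0=\beta/p$. By (3), $f(\sigma)$ is a nonzero polynomial in $p/\beta$ with nonnegative coefficients.

Let $\mu_L([\sigma])=f(\sigma)/Z_L$ on configurations of length $L$, and let $\mu_0$ be the point mass at $\emptyset$. Write $\mu_L^+$ for the law of $1\tau$ when $\tau$ has law $\mu_L$.

**Lemma 2.** *For $L\ge1$,*

$$
\mu_LK=\mu_L+\delta_L(\mu_{L-1}-\mu_{L-1}^+).
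\tag{5}
$$

*For $L\ge2$, a sweep started from $\mu_L$ is in state $[0\sigma]$ with probability $f(\sigma)/Z_L$ just before the bond $(L,L-1)$ is visited.*

*Proof.* The case $L=1$ follows from $\delta_1=\beta$. Otherwise put $\hat D=D-p$ and $\hat E=E+p$. Equation (3) gives

$$
(1-\beta)D|V\rangle=\hat D|V\rangle,\qquad (E+\beta D)|V\rangle=\hat E|V\rangle,
$$

$$
D\hat D=\hat DD,\qquad E\hat E=\hat EE,\qquad qD\hat E=\hat DE,\qquad E\hat D+pD\hat E=\hat ED.
$$

Thus the update of the server puts a hat on the rightmost matrix, and each bond update moves the hat one place to the left. Before the last bond, $[0\sigma]$ has weight $f(\sigma)$ and $[1\sigma]$ has weight $f(1\sigma)-pf(\sigma)$. The last bond moves weight $pf(\sigma)$ to $[\sigma]$ and leaves $qf(\sigma)=f(0\sigma)$ on $[0\sigma]$. ∎

In particular, $\delta_L$ is the probability that a sweep from $\mu_L$ shortens the queue. Define

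$$
\pi_L=\prod_{j=1}^L\frac{\alpha_{j-1}}{(1-\alpha_j)\delta_j},\qquad
\Phi_L=\alpha_L\pi_L=(1-\alpha_{L+1})\delta_{L+1}\pi_{L+1}.
\tag{6}
$$

By (5), the measure $\pi=\sum_L\pi_L\mu_L$ is stationary for $Y$. This is the counterpart of Appendix A of [1].

To estimate $Z_L$, let $\omega$ be the image of the measure

$$
\frac2\pi\,\frac{\sin^2\vartheta\;d\vartheta}{1-2b\cos\vartheta+b^2}\qquad(0<\vartheta<\pi)
$$

under $x=1+q+2s\cos\vartheta$. When $b>1$, add an atom of mass $1-b^{-2}$ at $x=(1+sb)(1+s/b)$. The polynomials $U_k(x)=\sin((k+1)\vartheta)/\sin\vartheta$ form an eigenvector of $D+E$ with eigenvalue $x$. Their generating function and orthogonality give $\int U_k\,d\omega=b^k$. Hence

$$
\langle k|(D+E)^n|V\rangle=\int U_k(x)\,x^n\,d\omega(x).
\tag{7}
$$

The largest point of the support of $\omega$ is $x_*=p/z_c$, and $Z_1/Z_0=1+sb\le x_*$. Laplace's method now gives

$$
Z_L\asymp x_*^L(L+1)^{-\theta},\qquad z_c\le\delta_L\le1.
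\tag{8}
$$

For $b\le1$ we have $|U_k|\le k+1$ on the support, so that

$$
|\langle k|(D+E)^n|V\rangle|\le(k+1)Z_{n+1}.
\tag{9}
$$

## III. Domain wall walk and results

The *domain wall walk* starts at 0, steps up with probability $\alpha_L$, and steps down from $L\ge1$ with probability $(1-\alpha_L)\delta_L$. It is the only birth–death chain with these up probabilities for which $(\pi_L)$ is stationary.

Let $e_R$ be the probability that the EQP reaches length $R$ before the first time $t\ge1$ with $L_t=0$. The corresponding probability for the walk is

$$
w_R=\Big(\sum_{L<R}\frac1{\Phi_L}\Big)^{-1},\qquad\text{where}\quad
\Phi_L\asymp\frac{\alpha_0}{(L+1)^{\theta}}\prod_{j=1}^L\frac{z_j}{z_c}
\tag{10}
$$

by (6) and (8). Put $\Lambda_L=1$ if $\beta<\beta_c$, and $\Lambda_L=\log(L+2)$ if $\beta\ge\beta_c$.

**Theorem 1.** *There is $c=c(p,\beta)>0$ such that, for every sequence $0<\alpha_L<1$ and every $R\ge1$,*

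$$
c\,\Big(\sum_{L<R}\frac{\Lambda_L}{\Phi_L}\Big)^{-1}\ \le\ e_R\ \le\ 2(1-\alpha_c)\,w_R.
\tag{11}
$$

We call the EQP *recurrent* if it returns to $\emptyset$ almost surely, and *transient* otherwise. Since $\emptyset$ is accessible from every configuration, transience is equivalent to $\lim_Re_R>0$. Equations (10) and (11) therefore give the following criterion.

**Corollary.** *Let $r_L=L^\theta\prod_{j=1}^L(z_c/z_j)$.*

1. *For $\beta<\beta_c$, the EQP is transient if and only if $\sum_Lr_L<\infty$.*
2. *For $\beta\ge\beta_c$, it is recurrent if $\sum_Lr_L=\infty$, and transient if $\sum_Lr_L\log L<\infty$.*

The logarithm does not affect the two classical families of examples, which are decided for all $\beta$. The first is Lamperti's [14]:

$$
\alpha_L=\alpha_c+\alpha_c(1-\alpha_c)\frac{\gamma}{L}+O(L^{-2}).
$$

Here $\pi_L$ is of order $L^{\gamma-\theta}$. The irreducible chain $Y$ is positive recurrent exactly when $\sum_L\pi_L<\infty$, so we obtain the following phases.

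| | positive recurrent | null recurrent | transient |
|---|---|---|---|
| $\beta<\beta_c$ | $\gamma<-1$ | $-1\le\gamma\le1$ | $\gamma>1$ |
| $\beta=\beta_c$ | $\gamma<-1/2$ | $-1/2\le\gamma\le3/2$ | $\gamma>3/2$ |
| $\beta>\beta_c$ | $\gamma<1/2$ | $1/2\le\gamma\le5/2$ | $\gamma>5/2$ |

The second family has independent, identically distributed $\alpha_L$ with $\mathbb E|\log z_1|<\infty$. For almost every such sequence, the EQP is transient if and only if $\mathbb E\log z_1>\log z_c$. This follows from the law of large numbers and, in the case of equality, from the recurrence of centered random walks. It is the analogue of Solomon's criterion [15].

The next two results limit how far the comparison can be improved.

**Theorem 2.** *For $\beta\ge\beta_c$, the supremum of $e_R/w_R$ over all sequences $\alpha_L$ and all $R$ equals $2(1-\alpha_c)=1+\sqrt{1-p}$.*

**Theorem 3.** *For every $0<p<1$ and $0<\beta\le1$, there is a sequence $\alpha_L$ taking two values for which the EQP satisfies $\liminf_{t\to\infty}L_t/t\ge p$ almost surely, while the domain wall walk is $O(\log t)$ almost surely.*

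## IV. Energy identity and upper bound

Let $h(\tau)$ be the probability that $Y$, started from $\tau$, reaches length at least $R$ before $\emptyset$. Thus $h(\emptyset)=0$, and $h=1$ at lengths $\ge R$. Put $h^+(\tau)=h(1\tau)$ and $\gamma_L=\mu_L(h^+-h)$.

At lengths $0<L<R$ we have $h=\alpha_Lh^++(1-\alpha_L)Kh$. Averaging over $\mu_L$ and using (5) gives $\alpha_L\gamma_L=(1-\alpha_L)\delta_L\gamma_{L-1}$. Since $\Phi_0\gamma_0=e_R$, it follows that

$$
\Phi_L\gamma_L=e_R\qquad(0\le L<R).
\tag{12}
$$

Define

$$
B_L=\sum_{\tau,\tau'}\mu_L(\tau)K(\tau,\tau')\big(h(\tau')-h(\tau)\big)^2,\qquad
Q_L=\mu_L\big[(h^+-h)^2\big]+\frac{B_{L+1}}{\delta_{L+1}}.
\tag{13}
$$

Note that $B_{L+1}\le Q_L$, and that $Q_L=0$ for $L\ge R$.

We use the standard expression of an escape probability as a Dirichlet form, which does not require reversibility (see, e.g., [16]). Set $\alpha_R=0$, which changes neither $h$ nor $e_R$. The resulting finite chain has a transition matrix $P$ and the stationary measure $\pi$ given by (6). Therefore

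$$
\frac12\sum_{\tau,\tau'}\pi(\tau)P(\tau,\tau')\big(h(\tau')-h(\tau)\big)^2
=\big\langle1-h,(1-P)(1-h)\big\rangle_\pi=e_R,
$$

because only $\emptyset$ contributes to the inner product. By (6), this reads

$$
2e_R=\sum_{L<R}\Phi_LQ_L.
\tag{14}
$$

Equation (5) gives $\mu_{L+1}(Kh-h)=-\delta_{L+1}\gamma_L$. Jensen's inequality and (8) then yield

$$
Q_L\ge(1+\delta_{L+1})\gamma_L^2\ge\frac{\gamma_L^2}{1-\alpha_c}.
$$

Inserting this and (12) into (14), we get $2e_R\ge e_R^2/((1-\alpha_c)w_R)$. This is the upper bound in (11).

## V. Lower bound

The difficulty is that an entry does not carry $\mu_L$ to $\mu_{L+1}$, so the increments $\gamma_L$ need not add up to 1. We shall compare successive lengths by rearranging particles inside the queue, and prove that

$$
1\le C\sum_{L<R}\sqrt{\Lambda_LQ_L}.
\tag{15}
$$

Given (15), the Cauchy–Schwarz inequality and (14) give $1\le Ce_R\sum_{L<R}\Lambda_L/\Phi_L$, which is the lower bound in (11). The proof of (15) uses only the boundary values of $h$. This is why its constant does not depend on the sequence $\alpha_L$.

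### A. Two-row weights

We expand the matrix product over a second row, as in the combinatorial treatment of the open TASEP [17]. For binary words $\sigma,\eta$ of length $n$, put $G_i=\sum_{j\le i}(\sigma_j-\eta_j)$. Write $\eta\preceq\sigma$ if $G_i\ge0$ for all $i$, and let $\#\sigma$ be the number of ones in $\sigma$.

Since $b$ can be negative, we work with $b_+=\max(b,0)$. Replacing $b$ by $b_+$ in $f$ gives

$$
f_+(\sigma)=\sum_{\eta\preceq\sigma}s^{2n-\#\sigma-\#\eta}\,b_+^{G_n}\qquad(0^0=1).
\tag{16}
$$

Let $N_n=\sum_\sigma f_+(\sigma)$, and let $\nu_n$ be the probability measure on pairs $(\sigma,\eta)$ proportional to the summands of (16). We have $N_n\ge Z_{n+1}$, because $f$ increases with $p/\beta$. Also $N_n\asymp x_*^n(n+1)^{-\theta}$, by (8) applied to $b_+$.

Put $g(\sigma)=f_+(\sigma0)$. This is (16) with $b_+^k$ replaced by $qb_+^k+sb_+^{k-1}\mathbf 1_{k\ge1}$. If $\sigma_i=0$, let $\sigma^i$ be $\sigma$ with that letter changed to 1. Comparing terms with the same $\eta$ gives the first two of the relations

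$$
g(\sigma)\ge qf_+(\sigma),\qquad g(\sigma^i)\ge f_+(\sigma),\qquad g(0\sigma)=qg(\sigma),\qquad g(1\sigma)\ge g(\sigma),
\tag{17}
$$

and the last two follow from (2). Moreover, $g$ does not decrease when a factor $01$ is replaced by $10$, since the set of admissible $\eta$ can only grow. Finally,

$$
f(\sigma00)\ge qg(\sigma).
\tag{18}
$$

For $b\ge0$ this follows from the entrywise inequality $E\ge q$. For $b<0$, use (3) to write $\langle0|X_{\sigma_1}\cdots X_{\sigma_n}E=\sum_ka_k\langle0|D^k$ with $a_k\ge0$. Then $g(\sigma)=\sum_ka_k$, while $\langle0|D^kE|V\rangle=q\sum_{j=0}^k(p/\beta)^j\ge q$.

### B. Local moves

Define $\varphi(\sigma)=(Kh)([\sigma00])$. Fix $n$, and put

$$
d_0=\frac1{N_n}\sum_{\sigma\in\{0,1\}^n}g(\sigma)\Big[\big(\varphi(1\sigma)-\varphi(\sigma)\big)^2+\big(\varphi(0\sigma)-\varphi(\sigma)\big)^2\Big],
$$

$$
d_j=\frac1{N_n}\sum_{\xi}g(\xi)\big(\varphi(\xi')-\varphi(\xi)\big)^2\qquad(1\le j\le n).
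$$

The second sum is over words $\xi$ of length $n+1$ with $\xi_j\xi_{j+1}=01$, and $\xi'$ is obtained by exchanging these two letters.

**Lemma 3.** $\ \sum_{j=0}^nd_j\le C(Q_{n+2}+Q_{n+3})$.

*Proof.* Consider a term of $d_j$ with $j\ge1$, and put $\tau=[\xi00]$ and $\tau'=[\xi'00]$. By (8), (18) and the monotonicity of $g$, the weight $g(\xi)/N_n$ is at most $C\min(\mu_{n+4}(\tau),\mu_{n+4}(\tau'))$.

The two configurations differ on one bond $(m+1,m)$ with $m\ge3$. Let $H_m$ be the event that the coin of $(m,m-1)$ fails and the coin of $(m+1,m)$ succeeds. On $H_m$, the sweeps of $\tau$ and $\tau'$ have the same result. Hence

$$
|\varphi(\xi')-\varphi(\xi)|\le|a_m(\tau)|+|a_m(\tau')|,\qquad
a_m(\tau)=\mathbb E[h(\text{sweep of }\tau)\mid H_m]-Kh(\tau).
$$

The events $H_m$ have probability $pq$, and those with $m$ of the same parity are independent. Bessel's inequality gives

$$
\sum_ma_m(\tau)^2\le\frac2{pq}\operatorname{Var}h(\text{sweep of }\tau).
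$$

Averaging over $\mu_{n+4}$, we obtain $\sum_{j\ge1}d_j\le CB_{n+4}$.

In $d_0$, the weight $g(\sigma)/N_n$ is at most $C$ times the $\mu$-probability of each of $[\sigma00]$, $[1\sigma00]$ and $[0\sigma00]$, by (17) and (18). Since $\mu_L[(Kh-h)^2]\le B_L$, we may replace $Kh$ by $h$ at the cost of a constant factor and an additive term $C(B_{n+3}+B_{n+4})$. The first square then contributes at most $C\mu_{n+3}[(h^+-h)^2]$.

For the second square, condition a sweep on its initial state and on all coins but the last. Lemma 2 gives

$$
B_L\ge\frac{pq}{Z_L}\sum_{\sigma\in\{0,1\}^{L-2}}f(\sigma)\big(h([0\sigma])-h([\sigma])\big)^2.
$$

With $L=n+4$, this bounds the remaining contribution by $CB_{n+4}$. ∎

**Lemma 4.** *For $1\le i\le n$,*

$$
\nu_n\Big[\mathbf 1_{\sigma_i=0}\big(\varphi(\sigma^i)-\varphi(\sigma)\big)^2\Big]^{1/2}\le C\sum_{j=0}^i\sqrt{d_j}.
\tag{19}
$$

*Proof.* Write $\sigma=u0v$ and $\sigma^i=u1v$, where $u$ has length $i-1$. Connect these words by the path

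$$
u1v\ \to\ 0u1v\ \to\cdots\to\ 10uv\ \to\cdots\to\ 1u0v\ \to\ u0v.
$$

The displayed 1 first travels to the left by adjacent exchanges, and then the displayed 0 travels to the right. Each position $j\le i$ is used at most twice.

Every nontrivial exchange replaces $01$ by $10$. All words of length $n+1$ on the path therefore have $g$-weight at least $g(0\sigma^i)\ge qf_+(\sigma)$. At any fixed stage of the path, the current word determines $\sigma$. Hence an exchange at position $j$ changes $\varphi$ by at most $C\sqrt{d_j}$ in $L^2(\nu_n)$. By (17), the first and last steps contribute at most $C\sqrt{d_0}$. Minkowski's inequality completes the proof. ∎

### C. From one length to the next

Let $\mathcal G_m$ be the $\sigma$-field generated by the columns $(\sigma_i,\eta_i)$ with $m<i\le n$, and let $F=\mathbf 1_{\sigma_1=\eta_1}$. We need two properties of $\nu_n$, valid uniformly in $0\le m\le n$. The first is a Poincaré inequality, proved in App. A:

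$$
\nu_n\big[\operatorname{Var}(\varphi\mid\mathcal G_m)\big]\le\sum_{i\le m}\nu_n\Big[\mathbf 1_{\sigma_i=0}\big(\varphi(\sigma^i)-\varphi(\sigma)\big)^2\Big].
\tag{20}
$$

The second, proved in App. B, says that distant columns have little influence on the first:

$$
\varepsilon_m:=\operatorname{Var}\big(\nu_n[F\mid\mathcal G_m]\big)^{1/2}\le
\begin{cases}Ce^{-cm}&(\beta<\beta_c),\\ C/(m+1)&(\beta\ge\beta_c).\end{cases}
\tag{21}
$$

Let $n\ge1$. Put $m_0=0$ and $m_k=\min(2^{k-1},n)$, stopping when $m_k=n$. Then $F-\nu_n[F]$ is the sum of the differences

$$
\nu_n[F\mid\mathcal G_{m_{k-1}}]-\nu_n[F\mid\mathcal G_{m_k}].
$$

The $k$th difference has conditional mean zero given $\mathcal G_{m_k}$, and its $L^2$ norm is at most $\varepsilon_{m_{k-1}}$. By (19) and (20),

$$
|\operatorname{Cov}(F,\varphi)|\le C\sum_k\varepsilon_{m_{k-1}}\sqrt{m_k}\sum_{j\le m_k}\sqrt{d_j}.
$$

By (21), the total coefficient of $\sqrt{d_j}$ is at most $Ce^{-cj}$ for $\beta<\beta_c$, and at most $C(j+1)^{-1/2}$ for $\beta\ge\beta_c$. In both cases the squares of the coefficients sum to at most $C\Lambda_n$. The Cauchy–Schwarz inequality and Lemma 3 give

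$$
|\operatorname{Cov}(F,\varphi)|\le C\sqrt{\Lambda_n(Q_{n+2}+Q_{n+3})}.
\tag{22}
$$

We have $\nu_n[F]=(1+q)N_{n-1}/N_n\ge c$. So (22), with a larger constant, also bounds $|\nu_n[\varphi]-\nu_n[\varphi\mid F=1]|$.

Given $F=1$, the columns $2,\dots,n$ have law $\nu_{n-1}$ and are independent of $\sigma_1$. The bound on $d_0$, with $n-1$ in place of $n$, shows that $\nu_n[\varphi\mid F=1]$ differs from $\nu_{n-1}[\varphi]$ by at most $C\sqrt{Q_{n+1}+Q_{n+2}}$. Therefore

$$
|\nu_n[\varphi]-\nu_{n-1}[\varphi]|\le C\sqrt{\Lambda_n(Q_{n+1}+Q_{n+2}+Q_{n+3})}.
\tag{23}
$$

For $n\ge R$ we have $\nu_n[\varphi]=1$. At the other end,

$$
\nu_0[\varphi]=Kh(100)\le C\sqrt{Q_0+Q_1+Q_2},
$$

because $100\to10\to1\to\emptyset$ is a sequence of possible sweeps and $h(\emptyset)=0$. Summing (23) over $n$ proves (15), and hence Theorem 1. ∎

## VI. A queue that outruns its holes

We now prove Theorem 3. For constant $\alpha>p$, the end of the queue moves faster than the holes behind it, as observed in [9]. We use this lead to cross stretches that trap the walk.

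Choose $\alpha_-\in(0,\alpha_c)$, $\alpha_+\in(p,1)$ and $\kappa\in(0,1)$ such that

$$
\frac{1-\kappa}{\alpha_+}+\frac{\kappa}{\alpha_-}<\frac1p.
\tag{24}
$$

Let $\alpha_L=\alpha_-$ on the last $\ell_k=\lfloor\kappa2^k\rfloor$ integers of each block $[2^k,2^{k+1})$, and let $\alpha_L=\alpha_+$ elsewhere.

*The walk.* Put $\lambda=\alpha_-/((1-\alpha_-)z_c)<1$. By (6) and (8), the ratio of $\pi_L$ at the last and first points of the $k$th slow stretch is at most $\lambda^{\ell_k-1}$. By stationarity of $(\pi_L)$, the walk started at the first point is at the last point with probability at most $\lambda^{\ell_k-1}$ at any given time. By the Borel–Cantelli lemma, crossing the stretch takes more than $\lambda^{-\ell_k/2}$ steps for all large $k$. The walk is therefore $O(\log t)$.

*The queue.* Consider the original parallel dynamics from the first time that $L_t=2^k$, where $k\ge1$. This time is almost surely finite. Let $\xi_j$ be the number of attempts needed for the next entry at length $2^k+j$. Let $\zeta_j$ be the number of attempts that the first particle placed on site $2^k+j$ needs for its first hop, once it is unblocked. These variables are independent and geometric, with means $1/\alpha_{2^k+j}$ and $1/p$.

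None of these particles can move before its predecessor has moved. On the event

$$
\xi_0+\dots+\xi_n\le\zeta_0+\dots+\zeta_n\qquad\text{for all }n\ge0,
\tag{25}
$$

each of them receives a successor no later than its own first hop. The length then never decreases, and the law of large numbers for the $\zeta_j$ gives $\liminf L_t/t\ge p$.

In every interval $[2^k,2^k+n)$, the fraction of slow sites is at most $\kappa$. By (24) and the Chernoff bound, there is $n_0$, independent of $k$, such that (25) holds for all $n\ge n_0$ with probability at least $1/2$. Conditioning on $\xi_0=\dots=\xi_{n_0-1}=1$ can only increase this probability, and it ensures the remaining inequalities.

Thus (25) has probability at least $\alpha_-^{n_0}/2$, for every $k$ and every past. Lévy's zero–one law shows that $\liminf L_t/t\ge p$ almost surely. ∎

## VII. Conclusion

For stochastic hopping, the domain wall walk still controls the escape probabilities of the parallel-update EQP, uniformly in the entry probabilities. The comparison holds up to constants for $\beta<\beta_c$, and up to a logarithm for $\beta\ge\beta_c$. Theorems 2 and 3 show that the exact reduction available at $p=1$ does not persist. For $\beta\ge\beta_c$ the ratio of the escape probabilities can approach $1+\sqrt{1-p}$, and for every $\beta$ the growth laws can differ exponentially.

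We have not decided the case where $\beta\ge\beta_c$, $\sum r_L<\infty$ and $\sum r_L\log L=\infty$. The logarithm enters through the slow decay in (21). It might be removed by using the harmonicity of $h$, which plays no role in Sec. V. We also do not know whether $e_R\ge w_R$ always holds.

## Appendix A: Derivation of Eqn. (20)

This is an instance of the Poincaré inequality for weighted independent sets of a matroid; see [18] for a general criterion. We give a short proof by the Bochner method of [19]. Both sides of (20) are continuous in $b_+$, so we may assume $b_+>0$.

Condition on $\mathcal G_m$. Let $I\subset\{1,\dots,2m\}$ be the set of positions of the zeros in the sequence $\sigma_1,1-\eta_1,\dots,\sigma_m,1-\eta_m$. The constraint $\eta\preceq\sigma$ consists of the inequalities $|I\cap[1,2i]|\le i$ and an upper bound on $|I|$. The admissible sets are closed under taking subsets. Their probabilities $P(I)$ are proportional to $\prod_{a\in I}\lambda_a$ for some $\lambda_a>0$.

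Let $\mathcal A(I)$ be the set of $a\notin I$ for which $I+a$ is admissible, and put $\nabla_a\psi(I)=\psi(I+a)-\psi(I)$. Let $\mathcal L$ generate the chain that removes each element at rate 1 and adds $a\in\mathcal A(I)$ at rate $\lambda_a$. This chain is irreducible and reversible, with Dirichlet form

$$
\mathcal E(\psi)=\sum_IP(I)\sum_{a\in\mathcal A(I)}\lambda_a\big(\nabla_a\psi(I)\big)^2
=\sum_IP(I)\sum_{a\in I}\big(\psi(I)-\psi(I-a)\big)^2.
$$

For $a\in\mathcal A(I)$, direct subtraction gives

$$
\nabla_a\mathcal L\psi(I)=\mathcal L_a\nabla_a\psi(I)-\nabla_a\psi(I)-\sum_{a'\in\mathcal A(I)\setminus\mathcal A(I+a)}\lambda_{a'}\nabla_{a'}\psi(I).
\tag{A1}
$$

Here $\mathcal L_a$ generates the same chain restricted to $\{I:a\in\mathcal A(I)\}$.

Multiply (A1) by $P(I)\lambda_a\nabla_a\psi(I)$ and sum over $I$ and $a$. The first term on the right contributes a nonpositive amount, since $\mathcal L_a$ is reversible. The second contributes $-\mathcal E(\psi)$.

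For the third term, let $a,a'\in\mathcal A(I)$. Then $a'\notin\mathcal A(I+a)$ exactly when $a'=a$, or when both lie in the largest constrained initial interval that has room for at most one more element. This is an equivalence relation. The third contribution is therefore minus a weighted sum of squares, one for each $I$ and each class.

If $\mathcal L\psi=-\gamma\psi$ with $\psi$ nonconstant, we conclude that $\gamma\ge1$. Hence $\operatorname{Var}\psi\le\mathcal E(\psi)$ for all $\psi$. Removing an element of $I$ either replaces $\sigma$ by some $\sigma^i$ or changes only $\eta$. Taking $\psi=\varphi(\sigma)$ and averaging over $\mathcal G_m$ gives (20).

## Appendix B: Derivation of Eqn. (21)

*The case $\beta<\beta_c$.* Here $b>1$. Let $\mathbb P$ make the columns independent, with the values $(1,1),(1,0),(0,1),(0,0)$ having probabilities proportional to $1,\ sb,\ s/b,\ q$. Then $\nu_n$ is $\mathbb P$ conditioned on $G_1,\dots,G_n\ge0$. The walk $G$ has a positive drift $2v$, so this event has probability at least $c$.

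The variable $M=\max_{m\le i\le n}(G_m-G_i)$ is $\mathcal G_m$-measurable. On $\{M=k\}$ we have

$$
\nu_n[F\mid\mathcal G_m]=\mathbb P(F=1\mid G_1,\dots,G_m\ge0,\ G_m\ge k).
$$

Both $\mathbb P(G_m<vm)$ and $\mathbb P(M>vm)$ are at most $Ce^{-cm}$. So, outside an event of $\nu_n$-probability $Ce^{-cm}$, the displayed quantity is within $Ce^{-cm}$ of the constant $\mathbb P(F=1\mid G_1,\dots,G_m\ge0)$. This proves the first bound.

*The case $\beta\ge\beta_c$.* Since $\varepsilon_m\le1$ is nonincreasing in $m$, it suffices to treat $1\le m\le n/2$. Let $P_m$ be the $m$-step distribution of the walk with steps $\pm1$ of probability $a=s/(1+s)^2$ each, and step 0 otherwise. The ballot theorem gives

$$
(1+s)^{-2m}\langle0|(D+E)^m|k\rangle=\frac{k+1}{a(m+1)}\,P_{m+1}(k+1).
\tag{B1}
$$

Consequently,

$$
\nu_n[F\mid\mathcal G_m,\ G_m=k]=(1-2a)\,\frac{m+1}{m}\,\frac{P_m(k+1)}{P_{m+1}(k+1)}.
\tag{B2}
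$$

For $0\le l\le m/2$, tilt the step distribution exponentially so that its mean is $l/m$. The normalizing factor of the tilt is $1+O(l^2/m^2)$. By the local central limit theorem, which is uniform over this compact family of tilts, the tilted walk satisfies $\tilde P_m(l)\ge cm^{-1/2}$.

The characteristic function $\chi$ of a tilted step satisfies $|\chi(u)|\le e^{-cu^2}$ and $|\chi(u)-1|\le|u|l/m+u^2/2$ on $[-\pi,\pi]$. Fourier inversion gives

$$
|\tilde P_{m+1}(l)-\tilde P_m(l)|\le C\big(lm^{-2}+m^{-3/2}\big).
$$

Undoing the tilt, we find $P_{m+1}(l)/P_m(l)=1+O(1/m+l^2/m^2)$. Hence (B2) equals

$$
1-2a+O\big(1/m+k^2/m^2\big).
\tag{B3}
$$

When the error term is not small, (B3) holds trivially because (B2) is a probability.

Finally, (B1) together with (8) and (9), applied to $b_+$, gives for $m\le n/2$

$$
\nu_n(G_m=k)\le\langle0|(D+E)^m|k\rangle\,\frac{(k+1)N_{n-m}}{N_n}\le\frac{C(k+1)^2}{m}\,P_{m+1}(k+1).
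$$

The sixth moment of $P_{m+1}$ is $O(m^3)$, so $\nu_n[G_m^4]\le Cm^2$. Jensen's inequality and (B3) now give $\varepsilon_m\le C/m$.

## Appendix C: Proof of Theorem 2

Write $\alpha=\alpha_c$. For the chain $Y$ with $\alpha_L\equiv\alpha$, let $\mathcal P(a,n)$ be the probability of reaching length $a+n$ before length $a$, starting from $\mu_a^+$.

Change $\alpha_L$ to $\epsilon$ for $L\le a$, and take $R=a+n$. By (8), $\Phi_L\le\Phi_a$ for $a\le L<R$, so $w_R\le\Phi_a/n$. Equation (12) then gives $e_R/w_R\ge n\gamma_a$. As $\epsilon\to0$, the function $h$ tends to 0 at length $a$, and $\gamma_a\to\mathcal P(a,n)$. In view of Theorem 1, it remains to prove

$$
\sup_{a,n}\ n\,\mathcal P(a,n)\ge2(1-\alpha).
\tag{C1}
$$

*Step 1: an almost stationary start.* Keep $\alpha_L\equiv\alpha$, so that $\pi_L\asymp(L+1)^{-\theta}$. Run $Y$ for $t$ steps from $\pi$ conditioned on $t^3\le L\le2t^3$. The length changes by at most $t$. Imposing the condition at another time $u\le t$ therefore changes the law of the path by $O(t^{-2})$ in total variation.

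The up steps form a Bernoulli$(\alpha)$ sequence. By (5) and (6), the time-reversed chain also steps up with probability $\alpha$ from every configuration. So the down steps also form a Bernoulli$(\alpha)$ sequence, up to the same error. Put $\ell=\lceil t^{2/3}\rceil$. It follows that $\mathbb E(L_u-L_0)=O(1/t)$, and that $\max_{u\le t}|L_u-L_0|<\ell$ with probability $1-O(t^{-2})$.

Put $\rho=1/(1+s)$. By (8) and (9), for $L\ge t^3$ the first $2\ell$ letters of $\sigma$ under $\mu_L$ have density at most $C\ell$ with respect to independent Bernoulli$(\rho)$ letters. By Hoeffding's inequality, all their partial sums are within $t^{2/5}$ of the Bernoulli means, with probability $1-O(t^{-2})$.

Let $x_0=L_0-\ell$, and let $J_u$ count the hops across $(x_0+1,x_0)$ up to time $u$. Count the particles to the left of $x_0$ at times 0 and $u$. For each $u\le t$, with probability $1-O(t^{-2})$,

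$$
\rho(L_u-L_0)=A_u-J_u+O(t^{2/5}).
\tag{C2}
$$

*Step 2: a bound on the current.* Take an auxiliary queue of length $\ell+1$ with service probability $p$. Whenever a sweep shortens it, restore its length by an entry. By (5), its measure $\mu_{\ell+1}$ is stationary, and we start it independently from this measure. By (7) with $b=0$, the mean number of hops from its last site is $z_c+O(1/\ell)$ per sweep. By (8), its initial word has density at most $C\ell^{3/2}$ with respect to Bernoulli$(\rho)$ letters, so the same estimate on partial sums applies.

Identify its sites $1,\dots,\ell$ with $x_0-\ell+1,\dots,x_0$, and use the same sweeps and coins in both systems. For $x_0-\ell\le x\le x_0$, let $H(x)$ be the current $J$ minus the number of particles on $(x,x_0]$. Define $J'$ and $H'$ in the same way for the auxiliary queue.

A successful coin at an interior bond replaces $H(x)$ by $\min(H(x+1),H(x-1)+1)$, which is a monotone operation. At the two end bonds, the auxiliary queue omits the constraint coming from outside the interval. Thus $\max_x(H-H')$ never increases while $L>x_0$, and $J_u\le J'_u+O(t^{2/5})$ with probability $1-O(t^{-2})$.

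Let $\mathcal F$ be generated by the entry times. Then $\mathbb E[J_u'\mid\mathcal F]=(z_c+O(1/\ell))(u-A_u)$. Note also that

$$
\frac{A_u-z_c(u-A_u)}{\rho}=W_u,\qquad\text{where}\quad W_u=2(A_u-\alpha u).
$$

On the exceptional events all quantities are $O(t)$. By (C2), the negative part of $\mathbb E[L_u-L_0\mid\mathcal F]-W_u$ therefore has mean $O(t^{2/5})$. The variable itself has mean $O(1/t)$, so

$$
\mathbb E\,\big|\,\mathbb E[L_u-L_0\mid\mathcal F]-W_u\big|=O(t^{2/5}).
\tag{C3}
$$

*Step 3: counting successful entries.* Call an entry at length $a$ *successful* if the length then reaches $a+n$ before returning to $a$. Let $\mathcal N$ be the number of successful entries in the first $t$ steps. By Step 1,

$$
\mathbb E\,\mathcal N\le\alpha t\,\sup_a\mathcal P(a,n)+O(1/t).
\tag{C4}
$$

On the other hand, $\mathcal N\ge\sum_i(L_{v_i}-L_{u_i}-n)$ for any disjoint intervals $[u_i,v_i)\subset[0,t)$.

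Fix $T$ and put $t=\lfloor Tn^2/(4\alpha(1-\alpha))\rfloor$. As $n\to\infty$, the rescaled process $W/n$ converges to a standard Brownian motion $\mathsf B$ on $[0,T]$. Among intervals with endpoints in a fixed finite grid of rescaled times, choose those that maximize $\sum_i(W_{v_i}-W_{u_i}-n)$. This choice is $\mathcal F$-measurable, and the error in (C3) is $o(n)$. Applying Fatou's lemma and then refining the grid, we get

$$
\liminf_{n\to\infty}\frac{\mathbb E\,\mathcal N}{n}\ \ge\ \Gamma(T):=\mathbb E\,\sup\sum_i(\mathsf B_{v_i}-\mathsf B_{u_i}-1),
$$

where the supremum is over finite families of disjoint intervals in $[0,T]$.

Neveu and Pitman [20] showed that the alternating rises and falls of a standard Brownian motion between its successive 1-extrema are independent. Their durations are identically distributed with mean 1, and each height is 1 plus an exponential variable of mean 1. Using the rises as the intervals, the renewal theorem gives $\liminf_{T\to\infty}\Gamma(T)/T\ge1/2$.

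By (C4), the left-hand side of (C1) is at least $4(1-\alpha)\Gamma(T)/T$. Letting $T\to\infty$ proves (C1). ∎
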